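# Sharp Learning Bounds for Online Prediction after Training on Sequences of Time-Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner receives $M$ independent sequences of length $N$ from an arbitrary stochastic process and then predicts the labels of a new sequence, seeing each label after its prediction. For $N=1$ the problem is governed by the VC dimension, and for $M=0$ by the Littlestone dimension. We show that long sequences are governed by a third parameter, the number $k$ of thresholds that the function class can move independently. For every binary class with finite $k$, the minimax risk is $(k+o(1))/(2M)$ as $M,N\to\infty$ at any relative speed. A rule built from empirical risk minimization (ERM) on prefixes of the sequences makes only $O(\log(MN))$ mistakes with probability at least $1-k/(M+1)$. The constant $k/2$ persists, as $N\to\infty$, with arbitrary label noise and unlabeled training sequences. For multiclass and real-valued outputs, we determine the limiting risk up to an absolute factor.

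## 1. Introduction

Consider an input space $\mathcal X$, the output space $\mathcal Y=\{0,1\}$, and a nonempty class $\mathcal G\subset\mathcal Y^{\mathcal X}$ of VC dimension $d$. Learning theory describes two extreme kinds of data. For $M$ independent and identically distributed (i.i.d.) samples labeled by a member of $\mathcal G$, the optimal risk has order $d/M$ [1]. For one arbitrary sequence, the optimal number of mistakes is governed by the Littlestone dimension [2], which is infinite even for thresholds on the line. Time-dependent data often lie between these extremes: there are several independent sequences, and nothing is known about the dependence within each.

Yao, Zhang, and Wu [3] formulate this setting for ERM and ask how the number $M$ of sequences, their length $N$, and the complexity of the class determine generalization. Tu et al. [4] study linear regression from many trajectories under a small-ball condition. Dawid and Tewari [5] relate learning from one unrestricted process to online learning, and Livni and Singla [6] let an online learner preview a random part of the test sequence itself. The closest work is that of Voitovych et al. [7]. They show that $M$ unlabeled trajectories of an arbitrary process allow online prediction of a new one with risk $O(d/M+d\log N/N)$.

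This paper determines, for each class, what a training sequence is worth when the learner may continue to learn on the test sequence. For the minimax risk $R(M,N)$ we prove that
$$
\lim_{M,N\to\infty} M\,R(M,N)=\frac{k}{2}, \tag{1}
$$
where $k$ is the *order dimension* of $\mathcal G$. It satisfies $k\le d$, vanishes exactly for Littlestone classes, and can equal $1$ while $d$ is arbitrarily large.

The patterns defining $k$ are the one-formula case of Shelah's independent-order (IRD) patterns [8], studied by Guingona and Hill [9]. Our main tool is a deterministic theorem about them: *among any number of sequences labeled by one member of $\mathcal G$, all but $k$ can be predicted from the others with logarithmically many mistakes.* For a single sequence, extracting an order from the failures of functions fitted to earlier points is a classical idea of stability theory [8]. Here the orders must be extracted from several sequences at once, and must be independent of each other.

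In contrast to the bounds in [1, 3, 7], formula (1) gives the exact leading constant for every class. It also shows that the VC dimension does not determine the cost of learning from long sequences.

Section 2 defines the problem, the dimension, and the learning rule. Section 3 bounds the two quantities that control the risk and states the main results. Section 4 concludes, and the longer proofs are in the appendices.

## 2. Problem Setup

We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes constants that depend only on $\mathcal G$.

### 2.1. Adaptive Rules and Minimax Risk

Observing a process at $N$ times produces a sequence $\mathbf S=((x_n,y_n))_{n=1}^N$. Its law $P$ is an arbitrary distribution on $(\mathcal X\times\mathcal Y)^N$. As in [3], we take it to have countable support. The observation times may be fixed, random, or dependent on the path.

Let $\mathbf S^{[0]},\dots,\mathbf S^{[M]}$ be independent with law $P$. An *adaptive rule* $\mathcal A$, possibly randomized, first receives $\mathbf S^{[1]},\dots,\mathbf S^{[M]}$. Then, for $n=1,\dots,N$, it sees $x_n^{[0]}$, predicts $\hat y_n$, and sees $y_n^{[0]}$. Its risk is
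$$
\mathcal R_P(\mathcal A):=\mathbb E\,\frac1N\sum_{n=1}^N\mathbf 1\{\hat y_n\ne y_n^{[0]}\}. \tag{2}
$$
We write $\mathcal R_P(g)$ for the risk of always predicting with the function $g$. The law $P$ is *realizable* if $\mathcal R_P(g^*)=0$ for some $g^*\in\mathcal G$. Define
$$
R(M,N):=\inf_{\mathcal A}\ \sup_{P\text{ realizable}}\mathcal R_P(\mathcal A). \tag{3}
$$

A *static* rule, such as ordinary ERM, fixes its predictor before the test sequence begins. In the worst case it gains nothing from $N$, because each sequence may repeat one sample $N$ times. For $M\ge d\ge2$, its worst-case risk is therefore at least of order $d/M$. With noisy labels, its worst-case excess risk is at least of order $\sqrt{d/M}$ [1, 10].

### 2.2. Order Dimension and Its Relationship with Other Dimensions

**Definition 1.** An *$(r,L)$-pattern* consists of points $x_{i,j}\in\mathcal X$, for $i\in[r]$ and $j\in[L]$, such that for every $\eta\in\{0,\dots,L\}^r$ some $g_\eta\in\mathcal G$ satisfies
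$$
g_\eta(x_{i,j})=\mathbf 1\{j\le\eta_i\}\quad\text{for all }i,j. \tag{4}
$$
The *order dimension* $k$ is the supremum of the integers $r\ge0$ for which $(r,L)$-patterns exist for every $L$.

An $(r,1)$-pattern is a shattered set, and any shattered set of size $rL$ is an $(r,L)$-pattern. Hence $k\le d$, and $k$ is finite if and only if $d$ is. Moreover, $k=0$ if and only if the Littlestone dimension is finite [8, 11].

*2.2.1. Halfspaces.* Halfspaces in $\mathbb R^I$ have $k=I$. A pattern is given by $x_{i,j}=je_i$ and the halfspaces $\sum_i x_i/(\eta_i+1/2)\le1$. Conversely, an $(r,L)$-pattern has $(L+1)^r$ labelings on $rL$ points, whereas halfspaces induce $O(n^I)$ labelings on $n$ points.

*2.2.2. Thresholds with Exceptions.* The sets that differ from a half-line $(-\infty,t]$ in at most $s$ points have $d\ge s$ and $k=1$. Indeed, suppose there is a $(2,L)$-pattern. The half-lines associated with $g_{(L,0)}$ and $g_{(0,L)}$ are nested, say the first in the second. Then $g_{(0,L)}$ equals $1$ at $L-2s$ or more points of the first row, so $L\le2s$.

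*2.2.3. Branches of a Tree.* The order dimension also differs from the tree dimension of Bousquet et al. [12]. Take as inputs the pairs $(u,i)$, where $u$ is a finite word over $\{0,1\}^s$ and $i\in[s]$. For an infinite word $w$, let $g_w(u,i)=1$ exactly when $u$ is a prefix of $w$ and the next letter of $w$ has $i$th bit $1$. This class has an infinite $s$-VCL tree in the sense of [12], but $k=1$.

To see this, consider a $(2,L)$-pattern. The function $g_{(L,L)}$ forces all its words onto one branch. A function equal to $1$ at a pattern point is then equal to $1$ at all pattern points with shorter words. Applying this to $g_{(L,0)}$ and $g_{(0,L)}$ shows that all the words coincide, so $2L\le s$.

### 2.3. Analysis of Generalization Performance

Assume that $k<\infty$ and $N\ge2$. Fix a map $\mathrm{ERM}$ that assigns to each finite *set* of labeled points a member of $\mathcal G$ with the fewest errors on it. Let $\mathbf S_{\le s}$ be the set of the first $s$ labeled points of $\mathbf S$.

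*2.3.1. The Prefix Rule.* This rule predicts a sequence $\mathbf S$ using $B$ labeled *helper* sequences $\mathbf H^{[1]},\dots,\mathbf H^{[B]}$ of length $N$. Put
$$
\mathcal P_s:=\Big\{\mathrm{ERM}\Big(\mathbf S_{\le s}\cup\bigcup_{m\in U}\mathbf H^{[m]}_{\le s_m}\Big):\ U\subset[B],\ |U|\le k,\ 0\le s_m\le N\Big\}, \tag{5}
$$
$$
W_B:=N(BN+1)^k,\qquad \Lambda_B:=\lceil7\log_2W_B\rceil. \tag{6}
$$
The rule works in epochs. Set $\tau_0=0$. Epoch $j$ begins after step $\tau_{j-1}$ and runs weighted majority [13] as follows:

1. Give weight $1$ to each function in the pool $\mathcal P_{\tau_0}\cup\dots\cup\mathcal P_{\tau_{j-1}}$, which has at most $W_B$ members.
2. Predict by weighted majority, resolving ties in favor of $1$. After each mistake, halve the weights of the functions that erred.
3. At the $\Lambda_B$th mistake of the epoch, declare the epoch *complete* and call the current step $\tau_j$.

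The rule is deterministic and does not depend on the order of the helpers.

*2.3.2. The Full Rule.* Fix integers $K\ge1$ and $0\le M_0\le M/3$. Apply ERM to three disjoint groups of $M_0$ training sequences, and let $\bar g$ be the majority vote of the three outputs. Call a sequence *flagged* if $\bar g$ errs somewhere on it. The helpers are the flagged sequences among the other $M-3M_0$ training sequences, keeping only the first $N$ if there are more.

On the test sequence, simulate the prefix rule from step $1$. Predict with $\bar g$ up to and including its first mistake. Afterwards, follow the prefix rule as long as it has completed fewer than $K$ epochs, and toss fair coins once it has completed $K$. If $M_0=0$, omit $\bar g$ and regard every sequence as flagged.

**Proposition 2.** *For every realizable $P$, the full rule $\mathcal A$ satisfies*
$$
\mathcal R_P(\mathcal A)\le\frac{1+K\Lambda_N}{N}\,\Phi_1+\frac12\,\Phi_2, \tag{7}
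$$
*where*
$$
\begin{aligned}
\Phi_1&:=\Pr\{\mathbf S^{[0]}\text{ is flagged}\},\\
\Phi_2&:=\Pr\{\mathbf S^{[0]}\text{ is flagged and the prefix rule completes }K\text{ epochs on it}\}.
\end{aligned} \tag{8}
$$

The VC dimension will control $\Phi_1$, whose coefficient vanishes as $N$ grows. The order dimension will control $\Phi_2$.

## 3. Analysis of Relevant Quantities

### 3.1. Upper Bound of Quantity $\Phi_1$

The first estimate follows by applying the majority-of-three theorem of Aden-Ali et al. [14] with whole sequences as samples.

**Lemma 3.** *If $k<\infty$ and $M_0\ge1$, then $\Phi_1\le C\ln N/M_0$ for every realizable $P$.*

### 3.2. Upper Bound of Quantity $\Phi_2$

The next theorem is the core of the paper. It involves no probabilistic assumption.

**Theorem 4.** *If $k<\infty$, there is an integer $K=K(\mathcal G)$ with the following property. Take any $B\ge0$ and any $B+1$ sequences of length $N\ge2$, all labeled by one $g^*\in\mathcal G$. Run the prefix rule on each sequence with the other $B$ as helpers. Then at most $k$ of these runs complete $K$ epochs.*

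We use this value of $K$ from now on. If the $B+1$ sequences are exchangeable, each run has the same probability of completing $K$ epochs. That probability is therefore at most $k/(B+1)$.

**Corollary 5.** *Let $k<\infty$ and let $P$ be realizable. With probability at least $1-k/(M+1)$, the prefix rule with all $M$ training sequences as helpers makes fewer than*
$$
K\Lambda_M\le C\ln((M+1)N)
$$
*mistakes on the test sequence.*

To bound $\Phi_2$, condition on $\bar g$ and let $p$ be the probability that a fresh sequence is flagged. Put $M'=M-3M_0$. The number $B'$ of flagged sequences among the remaining $M'$ is binomial with parameters $(M',p)$, so
$$
p\,\mathbb E\frac1{B'+1}=\frac{1-(1-p)^{M'+1}}{M'+1}\le\frac1{M'+1}.
$$
Given $B'$ and given that $\mathbf S^{[0]}$ is flagged, the test sequence and its $\min(B',N)$ helpers are i.i.d. The conditional probability of completing $K$ epochs is thus at most $k/(B'+1)+k/N$. Multiplying by $p$ and averaging gives
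$$
\Phi_2\le\frac{k}{M-3M_0+1}+\frac{k}{N}\Phi_1. \tag{9}
$$

### 3.3. Lower Bound for All Rules

For $1\le k<\infty$, put
$$
\omega_k(M):=k\big(1-(1-1/k)^{M+1}\big), \tag{10}
$$
and set $\omega_0(M)=0$ and $\omega_\infty(M)=M+1$. For finite $k$, $\omega_k(M)$ tends to $k$ exponentially fast as $M\to\infty$.

**Theorem 6.** *For every class, all $M\ge0$, and all $N\ge1$,*
$$
R(M,N)\ge\frac{\omega_k(M)}{2(M+1)}.
$$
*Moreover, for every rule and every $\xi>0$, there is a realizable $P$ under which the rule makes more than $N/3$ mistakes with probability at least $(1-e^{-N/18})\,\omega_k(M)/(M+1)-\xi$.*

Thus the failure probability in Corollary 5 is asymptotically optimal, even if its logarithmic allowance of mistakes is raised to $N/3$.

### 3.4. Main Results

*3.4.1. Realizable Labels.*

**Theorem 7.** *If $k<\infty$, then for all $M\ge0$ and $N\ge2$,*
$$
\frac{\omega_k(M)}{2}\ \le\ (M+1)\,R(M,N)\ \le\ \frac k2+\frac{C\ln N}{\sqrt N}. \tag{11}
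$$
*If $k=\infty$, then $R(M,N)=1/2$ for all $M,N$. In particular, (1) holds for every class.*

*Proof.* Theorem 6 gives the lower bounds, and coin tossing has risk $1/2$. For finite $k$, take
$$
\alpha=\frac{\ln N}{\sqrt N}<1,\qquad M_0=\Big\lfloor\frac{\alpha(M+1)}6\Big\rfloor.
$$
Then $M-3M_0+1\ge(1-\alpha/2)(M+1)\ge(M+1)/(1+\alpha)$.

If $M_0\ge1$, then $M_0\ge\alpha(M+1)/12$, and Lemma 3 gives $\Phi_1\le C\sqrt N/(M+1)$. If $M_0=0$, the same bound follows from $\Phi_1=1<6/(\alpha(M+1))$. Since $\Lambda_N\le C\ln N$, inequalities (7) and (9) yield
$$
\mathcal R_P(\mathcal A)\le\frac{C\ln N}{N}\cdot\frac{\sqrt N}{M+1}+\frac{k(1+\alpha)}{2(M+1)}.\qquad\square
$$

For example, halfspaces in $\mathbb R^I$ have minimax risk $(I+o(1))/(2M)$. Thresholds with $s$ exceptions satisfy $\lim_{N\to\infty}R(M,N)=1/(2(M+1))$ for every $M$ and every $s$.

*3.4.2. Noisy Labels and Unlabeled Training Sequences.* Define
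$$
R^{\circ}(M,N):=\inf_{\mathcal A}\sup_P\Big(\mathcal R_P(\mathcal A)-\inf_{g\in\mathcal G}\mathcal R_P(g)\Big). \tag{12}
$$
Here $P$ is unrestricted, and $\mathcal A$ sees only the inputs of the training sequences. It still receives feedback on the test sequence.

**Theorem 8.** *If $k<\infty$, then for all $M\ge0$ and $N\ge2$,*
$$
\frac{\omega_k(M)}{2(M+1)}\le R^{\circ}(M,N)\le\frac{k}{2(M+1)}+\frac{C\ln((M+1)N)}{\sqrt N}. \tag{13}
$$
*The lower bound also holds for rules that see the training labels.*

For long sequences, adaptation therefore replaces the static rate $\sqrt{d/M}$ by $k/(2M)$, and training labels do not improve the leading term. The benchmark in (12) is the smallest expected risk, as in [3]. Competing with the best function in hindsight on the test sequence is impossible in general [7].

*3.4.3. General Outputs.* Let $(\mathcal Y,\rho)$ now be a totally bounded metric space of diameter at most $1$, and use the loss $\rho(\hat y,y)$ in (2). This covers finite alphabets and bounded regression with absolute loss.

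One exact real label can encode the entire target, so we allow a small observation error. Let $R_\varepsilon(M,N)$ be the minimax risk over laws for which some $g^*\in\mathcal G$ satisfies $\rho(y_n,g^*(x_n))\le\varepsilon$ for all $n$ almost surely. This quantity is monotone in $\varepsilon$.

**Definition 9.** An *$(r,L)$-pattern of accuracy $\delta$* consists of points $x_{i,j}$ and values $u_i,w_i\in\mathcal Y$ with the following property. For every $\eta\in\{0,\dots,L\}^r$, some $g_\eta\in\mathcal G$ has $g_\eta(x_{i,j})$ within $\delta$ of $u_i$ whenever $j\le\eta_i$, and within $\delta$ of $w_i$ whenever $j>\eta_i$. The *width* of the pattern is $\sum_i\rho(u_i,w_i)$. Let $\kappa_r(L,\delta)$ be the supremum of the widths of such patterns with at most $r$ rows, and put
$$
\kappa_r:=\inf_{L\ge1,\ \delta>0}\kappa_r(L,\delta).
$$

For binary classes, $\kappa_r=\min(k,r)$.

**Theorem 10.** *For every nonempty $\mathcal G\subset\mathcal Y^{\mathcal X}$ and every $M\ge0$,*
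$$
\frac{1-e^{-1}}2\cdot\frac{\kappa_{M+1}}{M+1}\ \le\ \lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}R_\varepsilon(M,N)\ \le\ \frac{2\kappa_{M+1}}{M+1}. \tag{14}
$$

For adaptive rules on unrestricted processes, these results separate the roles of the factors considered in [3]:

1. The number $M$ of sequences sets the scale of the risk.
2. The class enters the leading term only through $k$, or through $\kappa_{M+1}$ for general outputs.
3. A large length $N$ removes the effect of the remaining complexity of the class.

## 4. Conclusion

We have determined the leading term of the minimax risk for predicting a long time-dependent sequence after training on $M$ independent copies. For binary classes it is $k/(2M)$, and it is attained by combining ERM solutions fitted to prefixes. The constant $K$ in Theorem 4 comes from Ramsey's theorem and can be very large. We do not claim that the error terms in (11) and (13) are optimal. Finding the length at which $k$ takes over from $d$, and the exact constant in (14), are left for future work.

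## Appendices

### A. Proofs of Proposition 2 and Lemma 3

On a test sequence that is not flagged, the full rule makes no mistake. On a flagged one, it makes at most one mistake with $\bar g$ and at most $K\Lambda_N$ while following the prefix rule. It tosses coins only if $K$ epochs are completed, and the coins cause at most $N/2$ mistakes in expectation. Dividing by $N$ proves Proposition 2.

For Lemma 3 we use the following theorem [14]. Consider a binary class of VC dimension $D$, a target in the class, any input distribution, and any ERM algorithm. The majority vote of its outputs on three independent samples of size $M_0$ has expected error at most $cD/M_0$, where $c$ is an absolute constant.

Fix the target $g^*$ and define functions on $\mathcal X^N$ by
$$
e_g(x_1,\dots,x_N):=\mathbf 1\{g(x_n)\ne g^*(x_n)\text{ for some }n\}.
$$
If $\{e_g:g\in\mathcal G\}$ shatters $D$ sequences, Sauer's lemma gives $2^D\le(DN+1)^d$. Its VC dimension is therefore at most $C\ln N$.

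Given input sequences, label them by $g^*$, apply $\mathrm{ERM}$ to obtain $\hat g$, and return $e_{\hat g}$. This is an ERM algorithm for the target $e_{g^*}=0$. If $\bar g$ errs somewhere on a sequence, then at least two of the three functions $e_{\hat g}$ equal $1$ on it, so their majority errs. The quoted theorem gives $\Phi_1\le C\ln N/M_0$. $\square$

### B. Proof of Theorem 4

We use two classical results.

*The $\varepsilon$-net theorem* [15]. For each $d$ there is $q\ge1$ with the following property. For any family of sets of VC dimension at most $d$ and any finitely supported probability measure, some $q$ points of the support, with repetitions allowed, meet every set of the family that has measure greater than $1/4$.

*The product Ramsey theorem* [16, Section 5.1]. For all $r,c,n$ there is $K$ with the following property. Color with $c$ colors all tuples $((a_i,b_i))_{i=1}^r$ of integers satisfying $0\le a_i<b_i\le K$. Then there are sets $A_1,\dots,A_r\subset\{0,\dots,K\}$ of size $n$ such that all tuples with $a_i,b_i\in A_i$ for every $i$ have the same color.

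Put $r=k+1$ and choose $L$ such that $\mathcal G$ has no $(r,L)$-pattern. Since $d<\infty$, the first theorem supplies $q$. Take $K$ from the second with $c=q^r$ and $n=2L+2$. This choice depends only on $\mathcal G$.

Suppose that $r$ of the runs complete $K$ epochs. Denote their sequences by $\mathbf S^{[1]},\dots,\mathbf S^{[r]}$, and let $0=\tau^i_0<\tau^i_1<\dots<\tau^i_K$ be the epoch boundaries of run $i$.

*Step 1: A complete epoch refutes its whole pool on $q$ points.* Each mistake multiplies the total weight by at most $3/4$. Suppose a member of the pool errs in $e$ of the $\Lambda_B$ mistake steps of a complete epoch. Its final weight is $2^{-e}\le W_B(3/4)^{\Lambda_B}$, so
$$
e\ge\Lambda_B\log_2\tfrac43-\log_2W_B\ge\big(\log_2\tfrac43-\tfrac17\big)\Lambda_B>\tfrac14\Lambda_B. \tag{B.1}
$$
The sets $\{g\ne g^*\}$, $g\in\mathcal G$, form a family of VC dimension $d$. Apply the $\varepsilon$-net theorem to the empirical distribution of the inputs at the mistake steps. For each $i\in[r]$ and $j\in[K]$, we obtain inputs $x_{i,j,1},\dots,x_{i,j,q}$ from epoch $j$ of run $i$ such that every function in that epoch's pool errs on at least one of them.

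*Step 2: The pools share a grid of functions.* For $\eta\in\{0,\dots,K\}^r$, define
$$
h_\eta:=\mathrm{ERM}\Big(\bigcup_{i=1}^r\mathbf S^{[i]}_{\le\tau^i_{\eta_i}}\Big). \tag{B.2}
$$
These functions have two properties.

(a) If $j\le\eta_i$, then $h_\eta$ agrees with $g^*$ on all of $x_{i,j,1},\dots,x_{i,j,q}$. These points belong to the set in (B.2), and that set is labeled by $g^*\in\mathcal G$.

(b) If $j>\eta_i$, then $h_\eta$ errs on at least one of them. Indeed, the other $k$ sequences in (B.2) are helpers of run $i$, and (5) allows *all* their prefixes. Hence $h_\eta$ belongs to the set $\mathcal P_{\tau^i_{\eta_i}}$ of run $i$, even though that run does not know the epoch boundaries of the other runs. So $h_\eta$ is in the pool of epoch $j$, and Step 1 applies.

*Step 3: The grid contains a pattern.* Color the tuple $((a_i,b_i))_{i=1}^r$ by $(c_1,\dots,c_r)\in[q]^r$, where $c_i$ is the least index such that $h_{(a_1,\dots,a_r)}$ errs at $x_{i,b_i,c_i}$. This is well defined by (b). Ramsey's theorem gives sets
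$$
A_i=\{a_{i,0}<a_{i,1}<\dots<a_{i,2L+1}\}
$$
with a common color $(c_1,\dots,c_r)$. For $j\in[2L]$ and $\theta\in\{0,\dots,2L\}^r$, put
$$
v_{i,j}:=x_{i,a_{i,j},c_i},\qquad g_\theta:=h_{(a_{1,\theta_1},\dots,a_{r,\theta_r})}.
$$
We claim that
$$
g_\theta(v_{i,j})=g^*(v_{i,j})\iff j\le\theta_i. \tag{B.3}
$$
For $j\le\theta_i$, use (a). For $j>\theta_i$, use the color of the tuple whose $i$th pair is $(a_{i,\theta_i},a_{i,j})$ and whose other pairs are $(a_{l,\theta_l},a_{l,2L+1})$.

In each row, keep $L$ points on which $g^*$ is constant. If the constant is $1$, then (B.3) realizes every initial segment of the row. If it is $0$, the same is true after reversing the row. The coordinates of $\theta$ can be chosen independently, so the retained points form an $(r,L)$-pattern. This contradicts the choice of $L$. $\square$

### C. Proof of Theorem 6

The case $k=0$ is trivial. Otherwise fix integers $1\le r\le k$ and $J\ge1$, and take an $(r,L)$-pattern with $L=2^{JN}-1$. Draw $\eta$ uniformly from $\{0,\dots,L\}^r$. The binary digits $\beta_{i,1},\dots,\beta_{i,JN}$ of the numbers $\eta_i$, most significant first, are independent fair bits.

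Let $v_{i,t}:=x_{i,j}$, where $j$ has the $JN$ binary digits
$$
\beta_{i,1},\dots,\beta_{i,t-1},1,0,\dots,0.
$$
Then $v_{i,t}$ depends only on the first $t-1$ bits of row $i$, and $g_\eta(v_{i,t})=\beta_{i,t}$. Define a realizable law $P_\eta$ by choosing $(i,s)$ uniformly from $[r]\times[J]$ and producing
$$
\big((v_{i,t},\beta_{i,t})\big)_{t=(s-1)N+1}^{sN}. \tag{C.1}
$$

Let $(i_m,s_m)$ be the choice made for $\mathbf S^{[m]}$. Let $E$ be the event that $s_0>s_m$ for every $m\ge1$ with $i_m=i_0$. Condition on these choices, assuming $E$, and on the randomness of the rule. Everything seen before the label $\beta_{i_0,t}$ is a function of the other rows and of earlier bits of row $i_0$. Hence the $N$ mistake indicators are independent fair bits.

By symmetry, $(M+1)\Pr(E)$ is the expected number of sequences whose value of $s$ is strictly largest in their row. When $s_0,\dots,s_M$ are distinct, this is the number of occupied rows, whose unconditional expectation is $\omega_r(M)$. A tie has probability at most $(M+1)^2/J$. Therefore
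$$
\Pr(E)\ge\frac{\omega_r(M)-r(M+1)^2/J}{M+1}. \tag{C.2}
$$

Averaged over $\eta$, the risk is at least $\Pr(E)/2$. By Hoeffding's inequality, the averaged probability of more than $N/3$ mistakes is at least $(1-e^{-N/18})\Pr(E)$. Each of these bounds then holds for some fixed $\eta$. Let $J\to\infty$, and then take $r=k$, or let $r\to\infty$ if $k=\infty$. $\square$

### D. Proof of Theorem 8

The lower bound follows from Theorem 6. For the upper bound, we combine Corollary 5 with the expert construction of Ben-David, Pál, and Shalev-Shwartz [17].

Introduce an expert for each pair $(\sigma,T)$, where $\sigma$ is a labeling of the training inputs by a member of $\mathcal G$, and $T\subset[N]$ has at most $K\Lambda_M$ elements. The expert simulates the prefix rule with helpers labeled by $\sigma$. At step $n$ it outputs the simulated prediction, reversed if $n\in T$, and feeds this output back to the simulation as the label. Add the two constant experts. By Sauer's lemma, the number $V$ of experts satisfies
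$$
V\le(MN+1)^d(N+1)^{K\Lambda_M}+2,\qquad\ln V\le C\ln^2((M+1)N).
$$
Run the randomized exponentially weighted forecaster on the true test labels. On every sequence, its expected average loss exceeds that of the best expert by at most $\sqrt{\ln V/(2N)}$ [18, Theorem 2.2].

Fix $g\in\mathcal G$. Relabeling all $M+1$ sequences by $g$ gives i.i.d. realizable sequences. Let $F$ be the event that the prefix rule makes at least $K\Lambda_M$ mistakes on the relabeled test sequence. Corollary 5 gives $\Pr(F)\le k/(M+1)$.

Outside $F$, take $\sigma$ to be the labeling by $g$ and $T$ to be the set of those mistakes. By induction on $n$, this expert outputs $g(x_n^{[0]})$ at every step. On $F$, one of the constant experts has average loss at most $1/2$. Consequently,
$$
\mathcal R_P(\mathcal A)\le\mathcal R_P(g)+\frac{k}{2(M+1)}+\frac{C\ln((M+1)N)}{\sqrt N}.
$$
Taking the infimum over $g$ proves (13). $\square$

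### E. Proof of Theorem 10

*Lower bound.* Fix $\varepsilon>0$ and $N$. Repeat Appendix C with a pattern of accuracy $\varepsilon$, length $2^{JN}-1$, and $r\le M+1$ rows. In row $i$, use the label $u_i$ for bit $1$ and $w_i$ for bit $0$. These labels are within $\varepsilon$ of the values of $g_\eta$.

On $E\cap\{i_0=i\}$, the triangle inequality gives expected loss at least $\rho(u_i,w_i)/2$ at every step. By symmetry and (C.2),
$$
\Pr(E\cap\{i_0=i\})=\frac{\Pr(E)}r\ge\frac{1-e^{-1}-(M+1)^2/J}{M+1}.
$$
Sum over $i$ and take the supremum over patterns, whose widths have supremum at least $\kappa_{M+1}$. Letting $J\to\infty$ proves the lower bound for every $\varepsilon$ and $N$.

*Upper bound: the rule.* Put $r=M+1$, and fix $\varepsilon>0$ and $L\ge1$. Partition $\mathcal Y$ into $Q$ cells of diameter at most $\varepsilon$. Let $K_0$ be the product Ramsey number for $r$ coordinates, $Q^{3r}$ colors, and sets of size $L+2$. Take $N\ge K_1\ge K_0$, and cut each sequence into $K_1$ blocks at the steps $n_j=\lfloor jN/K_1\rfloor$.

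Fix a map that assigns to a finite labeled set a member of $\mathcal G$ within $\varepsilon$ of all its labels, whenever one exists. For $\eta=(\eta_0,\dots,\eta_M)\in\{0,\dots,K_1\}^r$, let $g_\eta$ be its value on $\bigcup_m\mathbf S^{[m]}_{\le n_{\eta_m}}$.

The *type* of an input $x$ in block $j$ of sequence $m$ is the list of the cells containing $g_\eta(x)$, over all $\eta$ with $\eta_m<j$. For the test sequence, these functions are known when the block begins. The rule predicts the most recent label of the same type in the current block, and predicts arbitrarily if there is none.

Let $\lambda_{m,j}\in[0,1]$ be the largest distance between labels of two steps, possibly equal, of the same type in block $j$ of sequence $m$. A block has at most $Q^{(K_1+1)^r}$ types and at most $N/K_1+1$ steps. The construction is symmetric in the $r$ sequences, so the risk is at most
$$
\frac1r\,\mathbb E\sum_{m=0}^M\frac1{K_1}\sum_{j=1}^{K_1}\lambda_{m,j}+\frac{K_1\big(1+Q^{(K_1+1)^r}\big)}N. \tag{E.1}
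$$

*Upper bound: extracting a pattern.* Let $\lambda_m$ be the $K_0$th largest of $\lambda_{m,1},\dots,\lambda_{m,K_1}$. Then
$$
\frac1{K_1}\sum_j\lambda_{m,j}\le\lambda_m+\frac{K_0}{K_1}. \tag{E.2}
$$
Choose blocks $j_{m,1}<\dots<j_{m,K_0}$ with $\lambda_{m,j_{m,t}}\ge\lambda_m$, and put $j_{m,0}=0$. In block $j_{m,t}$, choose samples $(x_{m,t},y_{m,t})$ and $(x'_{m,t},y'_{m,t})$ of the same type with $\rho(y_{m,t},y'_{m,t})\ge\lambda_m$.

For $\theta\in\{0,\dots,K_0\}^r$, let $h_\theta:=g_{(j_{m,\theta_m})_m}$. If $t\le\theta_m$, then $h_\theta$ fits both chosen samples within $\varepsilon$. If $t>\theta_m$, then $h_\theta(x_{m,t})$ and $h_\theta(x'_{m,t})$ lie in one cell.

Color $((a_m,b_m))_m$ by recording, for each $m$, the cells of
$$
y_{m,b_m},\qquad y'_{m,b_m},\qquad h_{(a_0,\dots,a_M)}(x_{m,b_m}).
$$
Take monochromatic sets $\{a_{m,0}<\dots<a_{m,L+1}\}$, and choose points $u_m,u'_m,w_m$ in the three recorded cells. Then $\rho(u_m,u'_m)\ge\lambda_m-2\varepsilon$. After exchanging primed and unprimed samples in row $m$ if necessary, we have
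$$
\rho(u_m,w_m)\ge\lambda_m/2-\varepsilon.
$$

Consider the points $x_{m,a_{m,j}}$ for $j\in[L]$, and the functions $h_\theta$ with $\theta_m\in\{a_{m,0},\dots,a_{m,L}\}$ for every $m$. If $a_{m,j}\le\theta_m$, the value of $h_\theta$ at this point is within $2\varepsilon$ of $u_m$. Otherwise it lies in the cell of $w_m$, as is seen by pairing $\theta_m$ with $a_{m,j}$ and each other $\theta_l$ with $a_{l,L+1}$. We have obtained an $(r,L)$-pattern of accuracy $2\varepsilon$, and hence
$$
\sum_m\lambda_m\le2\kappa_r(L,2\varepsilon)+2r\varepsilon. \tag{E.3}
$$

Combine (E.1)–(E.3), let $N\to\infty$, and then let $K_1\to\infty$. This gives
$$
\limsup_{N\to\infty}R_\varepsilon(M,N)\le\frac{2\kappa_r(L,2\varepsilon)}r+2\varepsilon.
$$
For any $\delta>0$, we have $\kappa_r(L,2\varepsilon)\le\kappa_r(L,\delta)$ once $2\varepsilon\le\delta$. Letting $\varepsilon\downarrow0$ and taking the infimum over $L$ and $\delta$ proves (14). $\square$

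## References

[1] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, vol. 115, no. 2, pp. 248–292, 1994.

[2] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," *Machine Learning*, vol. 2, no. 4, pp. 285–318, 1988.

[3] M. Yao, C. Zhang, and W. Wu, "Learning bounds of ERM principle for sequences of time-dependent samples," *Discrete Dynamics in Nature and Society*, 2015.

[4] S. Tu, R. Frostig, and M. Soltanolkotabi, "Learning from many trajectories," arXiv:2203.17193, 2022.

[5] A. P. Dawid and A. Tewari, "On learnability under general stochastic processes," arXiv:2005.07605, 2020.

[6] R. Livni and S. Singla, "Adversarial online classification with a preview," arXiv:2608.29503, 2026.

[7] S. Voitovych, A. Shetty, N. Golowich, and A. Rakhlin, "Learning with simulators: no regret in a computationally bounded world," arXiv:2606.13576, 2026.

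[8] S. Shelah, *Classification Theory and the Number of Non-Isomorphic Models*, 2nd edition, North-Holland, 1990.

[9] V. Guingona and C. D. Hill, "On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension," arXiv:1307.4113, 2013.

[10] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[11] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," in *Proceedings of STOC*, 2019.

[12] O. Bousquet, S. Hanneke, S. Moran, J. Shafer, and I. Tolstikhin, "Fine-grained distribution-dependent learning curves," in *Proceedings of COLT*, 2023.

[13] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, no. 2, pp. 212–261, 1994.

[14] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy, "Majority-of-three: the simplest optimal learner?" in *Proceedings of COLT*, 2024; arXiv:2403.08831.

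[15] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, pp. 127–151, 1987.

[16] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey Theory*, 2nd edition, Wiley, 1990.

[17] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proceedings of COLT*, 2009.

[18] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.
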